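# AN INDEX THEOREM FOR THE BAYES ACTIONS OF THE FINITE-HORIZON MULTIARMED-BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

With geometric discounting, an optimal bandit policy samples an arm of largest index. With a finite horizon this is false. We show that it becomes true once the horizon in the competing indices is shortened by a constant factor and an arbitrarily small additive tolerance is allowed. The result holds for any number of arms, arbitrary independent priors, and every state of the dynamic program. It requires only bounded means and exponential tails, and neither correction can be omitted. For parametric models, it follows that the exact Bayes action maximizes a Kullback–Leibler index up to $O(\log\log n/\log n)$, uniformly in the data, where $n$ is the remaining horizon. This proves a conjecture of Burnetas and Katehakis at the level of individual decisions, for compact parameter sets.

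## 1. INTRODUCTION

In the finite-horizon multiarmed-bandit problem, $n$ samples are allocated sequentially among independent experiments $E_1,\dots,E_K$ with unknown means $\mu_1,\dots,\mu_K$. The aim is to maximize the Bayes expected sum of the outcomes. When a single unknown experiment $E_a$ competes with a known one, the solution is given by a break-even value $\lambda_a(n)$, the finite-horizon index of Bradt, Johnson, and Karlin [3]. Burnetas and Katehakis [5] found the limiting shape of the optimal regions of this one-armed problem, following Schwarz [21]. They conjectured that with several unknown experiments one should compute the resulting Kullback–Leibler index for each and sample the largest.

In this article, we describe the decisions of the exact Bayes policy when all the experiments may be unknown. Our main result is that, for $0<\delta\le1$, every optimal action $E_i$ satisfies

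$$\lambda_i(n)\ \ge\ \max_a\lambda_a(\lfloor cn\rfloor)-2\delta\qquad(n\ge1/c),\tag{1.1}$$

where $c>0$ depends only on $K$ and $\delta$, and not on the priors or the outcome distributions. Section 2 gives the model. In Section 3, we bound the disadvantage of an action in the $K$-armed problem from below by quantities belonging to one-armed problems. In Section 4, we deduce (1.1), and we show that $\lambda_i(n)+\delta$ is an upper credible bound for $\max_a\mu_a$ with error probability $O(1/n)$. Thus optimism is a necessary condition for Bayes optimality. Section 5 proves the conjecture of [5]. It also shows that, at sample sizes of order $\log n$, the Bayes action maximizes $\lambda_a(n)$ itself up to $O(\log^{-2}n)$.

The conjecture can also be read as a statement about regret. In that sense, closely related index rules are known to be asymptotically optimal; see Lai and Robbins [16], Lai [15], Burnetas and Katehakis [4], Cappé et al. [6], and Kaufmann [12]. Lattimore [17] bounded the regret of the finite-horizon index rule for normal arms and, by a comparison with that rule, the regret of the Bayes policy for two normal arms. Regret bounds do not identify optimal actions, because the values of two actions may differ by only $O(1/n)$.

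Limits of optimal actions are known for the discounted problem, where the theorem of Gittins [8] reduces the question to one arm; see Kelly [14], Chang and Lai [7], and Russo [20]. That exact reduction is special to geometric discounting (Berry and Fristedt [2, Ch. 6]). For a finite horizon, Berry [1] gave sufficient conditions for one of two Bernoulli arms to be optimal, and Yu [24] proved monotonicity properties for conjugate priors. We know of no earlier result of the form (1.1).

Our proof charges a fixed price for each sample and rearranges a given policy. These ideas come from the proofs of the index theorem by Varaiya, Walrand, and Buyukkoc [22] and Weber [23]. With a finite horizon, the difficulty is that reordering the good experiments may cost more than postponing a bad one gains. We leave the given policy to choose that order, by rehearsing it on partly simulated data. Running a policy on a copy of the data is a familiar device in stochastic probing (Gupta, Nagarajan, and Singla [9]). Here, the copy agrees with the real data up to one-armed optimal stopping times. The price is selected by the argument of Borel's growth lemma (see Hayman [10]).

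For a survey of the finite-horizon problem, see Jacko [11]. For the computation of $\lambda_a(n)$, see Niño-Mora [18].

## 2. THE MODEL

Let $K\ge2$. Experiment $E_a$ has a parameter $\theta_a$ in a standard Borel space $\Theta_a$, with prior $H_a$. Given $\theta_a$, its outcomes $Y_a=(Y_{a1},Y_{a2},\dots)$ are i.i.d. with mean $\mu_a=\mu_a(\theta_a)$. The symbols $\mathbf P$ and $\mathbf E$ include integration over the priors. We use the following assumptions.

**Assumption 1:** *The pairs $(\theta_a,Y_a)$, $a=1,\dots,K$, are independent, and $\mathbf E|Y_{a1}|<\infty$.*

**Assumption 2:** *For all $a$, all parameter values, and $|u|\le1$, we have $\mathbf E[e^{u(Y_{a1}-\mu_a)}\mid\theta_a]\le e^{u^2/2}$.*

**Assumption 3:** *For all $a$ and all parameter values, $0\le\mu_a\le1$.*

*Remark 2.1:*

(a) Assumptions 2 and 3 hold for all outcomes in $[0,1]$. After an affine change of scale, they also hold for any one-parameter exponential family whose parameter is confined to a compact subset of the interior of the natural parameter space.

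(b) The priors are arbitrary and may depend on $n$. Any posterior can therefore serve as the prior, and a statement about the first action applies at every stage, with $n$ the number of samples remaining.

A policy $\pi$ selects each of the $n$ samples from the outcomes already seen, possibly with independent randomization. If $T_a$ is the number of samples it takes from $E_a$, its value is

$$M(\pi)=\sum_a\mathbf E[T_a\mu_a].\tag{2.1}$$

Let $V(n)$ be the supremum of $M(\pi)$, and let $V_i(n)$ be the supremum over policies that start with $E_i$. Randomization increases neither supremum. We call $E_i$ *optimal* if $V_i(n)=V(n)$.

Let $\mathcal F_{a,t}$ be generated by $Y_{a1},\dots,Y_{at}$, and let $m_{a,t}=\mathbf E[\mu_a\mid\mathcal F_{a,t}]$. For a bounded stopping time $T$ of this filtration,

$$\mathbf E[T(\mu_a-x)]=\mathbf E\sum_{0\le t<T}(m_{a,t}-x).\tag{2.2}$$

*Remark 2.2:* Condition on the randomization and on the parameters and entire outcome sequences of all experiments other than $E_a$. The law of $(\theta_a,Y_a)$ is unchanged. Moreover, $T_a$ becomes a stopping time of $(\mathcal F_{a,t})$, because outcomes that a policy has not seen cannot affect its run. We refer to this as *conditioning on the other experiments*.

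The one-armed value at price $x$ and the finite-horizon index are

$$F_a(n,x)=\sup_{1\le T\le n}\mathbf E[T(\mu_a-x)],\qquad \lambda_a(n)=\sup_{1\le T\le n}\frac{\mathbf E[T\mu_a]}{\mathbf ET},\tag{2.3}$$

where $T$ ranges over stopping times. The index is nondecreasing in $n$, and $\lambda_a(1)=\mathbf E\mu_a$. The function $F_a(n,\cdot)$ is continuous and strictly decreasing, and it vanishes at $\lambda_a(n)$. Since $1\le T\le n$,

$$F_a(n,x)\le\lambda_a(n)-x\quad\text{for }x\ge\lambda_a(n),\tag{2.4}$$

$$\lambda_a(n)\le v+n\,\mathbf E(\mu_a-v)^+\quad\text{for all }v.\tag{2.5}$$

## 3. OPTIMALITY EQUATIONS: AN INTERCHANGE INEQUALITY

This section uses only Assumption 1. Fix $n$ and a price $x$, and write $\xi_a=\mu_a-x$ and $\xi_a^\pm=\max\{\pm\xi_a,0\}$. We drop the subscript $a$ when one experiment is considered.

The problem of maximizing $\mathbf E[T\xi]$ over stopping times $0\le T\le n$ has the optimality equations

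$$v_n=0,\qquad v_t=\max\{0,\ m_t-x+\mathbf E[v_{t+1}\mid\mathcal F_t]\},\quad 0\le t<n.\tag{3.1}$$

Let $\tau$ be the first $t<n$ at which the second term in the maximum is negative, with $\tau=n$ if there is none. This stopping time is optimal, and $\tau=0$ if and only if $x>\lambda(n)$. Define

$$\sigma=\max\{t\le\tau:m_t<x\}\quad(\max\emptyset=0),\qquad s(x)=\mathbf E\sigma,\tag{3.2}$$

$$R(x)=\mathbf E[\tau\xi^-+(n-\tau)\xi^+]=n\mathbf E\xi^+-\mathbf E[\tau\xi].\tag{3.3}$$

Thus $R(x)$ is the minimal Bayes regret against a known experiment of mean $x$. It is continuous in $x$.

**Proposition 3.1:**

(a) *For every stopping time $T\le n$,*
$$\mathbf E[(\tau-T)^+\xi\mid\mathcal F_T]\ge0,\qquad \mathbf E[(T-\tau)^+\xi\mid\mathcal F_\tau]\le0.\tag{3.4}$$

(b) *On $\{\tau<n\}$, we have $\sigma=\tau$.*

(c) *For every integer $r\ge0$,*
$$\mathbf E[(\sigma-r)^+|\xi|]\le2\,\mathbf E[(\tau-r)^+\xi^-].\tag{3.5}$$
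*Furthermore,*
$$\mathbf E[\sigma|\xi|]\le2R(x),\qquad n\,\mathbf E[\xi^+;\tau<n]\le R(x).\tag{3.6}$$

PROOF: The variable $v_t$ is the largest conditional expectation of $(T-t)\xi$ over stopping times $t\le T\le n$. It is attained by $\tau$ on $\{\tau\ge t\}$. Since $v_t\ge0$ and $v_\tau=0$, part (a) follows. On $\{\tau<n\}$, (3.1) gives $m_\tau<x$, which proves (b).

For (c), let $t\ge1$, and let $\nu$ be the first time $\ge t$ at which the posterior mean is below $x$. Then $\{\sigma\ge t\}=\{\nu\le\tau\}$, and

$$\mathbf E[\xi;\sigma\ge t]=\sum_{k=t}^n\mathbf E[m_k-x;\ \nu=k,\ \tau\ge k]\le0.$$

Summing over $t>r$ gives

$$\mathbf E[(\sigma-r)^+\xi^+]\le\mathbf E[(\sigma-r)^+\xi^-]\le\mathbf E[(\tau-r)^+\xi^-].$$

This proves (3.5) and, with $r=0$, the first part of (3.6). Finally, by (b),

$$n\mathbf E[\xi^+;\tau<n]\le\mathbf E[(n-\tau)\xi^+]+\mathbf E[\sigma\xi^+]\le R(x).\qquad■$$

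The next theorem places no restriction on how many experiments have an index above the price.

**Theorem 3.1:** *For every $i$ and every $x>\lambda_i(n)$,*

$$V(n)-V_i(n)\ \ge\ |F_i(n,x)|\;\mathbf P\Big(\sum_a\tau_a\ge n\Big)-\frac2n\sum_{a\ne b}R_a(x)\,s_b(x),\tag{3.7}$$

*where the last sum is over ordered pairs.*

PROOF: Let $\pi$ be a nonrandomized policy that starts with $E_i$, and let $T_a$ be its sample counts when it is run on the outcomes $Y=(Y_a)$. Call the first $\tau_a$ outcomes of $E_a$ *early* and the others *late*. Note that $\tau_i=0$.

Let $Z_1,\dots,Z_K$ be uniform variables, independent of each other and of the experiments. From $Z_a$ and the early outcomes of $E_a$, construct a sequence $Y'_a$ whose conditional law given $\mathcal F_{a,\tau_a}$ is that of $Y_a$. Then $Y'=(Y_a')$ has the same law as $Y$, and it has the same stopping times $\tau_a$ and the same early outcomes. Define a randomized policy $\tilde\pi$ in three stages.

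*Stage 1.* Run $\pi$ for $n$ steps on $Y'$. When it requests an early outcome, take a real sample. When it requests a late one, supply the simulated value without using a sample. This is possible because all early outcomes of that experiment have then been seen. If $T'_a$ are the counts of this run, the number of real samples from $E_a$ is $N_a=\min\{T'_a,\tau_a\}$.

*Stage 2.* If $m_{a,N_a}\ge x$ for some $a$, give all remaining samples to the first such experiment. Otherwise, for $a=1,\dots,K$ in turn, sample $E_a$ until its count reaches $\tau_a$ or the horizon ends. Let $B$ be the event that this second alternative is used.

*Stage 3.* Samples remain only on the event $B^*=B\cap\{\sum_a\tau_a<n\}$. In that case, run $\pi$ afresh on $Y$. Supply early outcomes from memory, and take real samples for the late ones, until the horizon ends. It does end, because $\sum_a(T_a-\tau_a)^+\ge n-\sum_a\tau_a$.

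By (2.1), $M(\tilde\pi)-nx=X_1+X_2+X_3$, where $X_k$ is the expected sum of the values $\xi_a$ over the real samples of Stage $k$. We estimate the three terms.

For Stage 1, condition on the other experiments. Both $N_a$ and $\min\{T_a,\tau_a\}$ are then stopping times, so (2.2) applies to each. The sum $\sum_{t<N_a}(m_{a,t}-x)$ is the same function of $Y'$ as $\sum_{t<\min\{T_a,\tau_a\}}(m_{a,t}-x)$ is of $Y$. Hence

$$X_1=\sum_a\mathbf E[\min\{T_a,\tau_a\}\,\xi_a].\tag{3.8}$$

In Stage 2, the first alternative contributes a nonnegative amount. For the second, put

$$W_a=\sum_{b<a}\tau_b+\sum_{b>a}N_b,\qquad S_a=\sum_{b\ne a}\sigma_b,\qquad B_a=B\cap\{W_a+N_a<n\}.$$

Under this alternative, $E_a$ receives samples only on $B_a$, and their number there is

$$D_a=\min\{\tau_a-N_a,\ n-N_a-W_a\}.$$

On $B_a$, for $b<a$ we have $\tau_b<n$, so $\tau_b=\sigma_b$. For $b>a$ we have $N_b\le\tau_b$ and $m_{b,N_b}<x$, so $N_b\le\sigma_b$. Thus $W_a\le S_a$ on $B_a$. On this event let $q_a=1-W_a/(n-N_a)\in(0,1]$. Since $\tau_a\le n$,

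$$0\le D_a-q_a(\tau_a-N_a)\le W_a\frac{\tau_a-N_a}{n-N_a}\le\frac{S_a\tau_a}{n}.$$

Consequently,

$$D_a\xi_a\ge q_a(\tau_a-N_a)\xi_a-S_a\tau_a\xi_a^-/n\qquad\text{on }B_a.$$

After conditioning on the other experiments, $q_a\mathbf 1_{B_a}$ is $\mathcal F_{a,N_a}$-measurable. By (3.4), the first term on the right therefore has nonnegative expectation over $B_a$. As $S_a$ is independent of $E_a$,

$$X_2\ge-\frac1n\sum_{a\ne b}R_a(x)s_b(x).\tag{3.9}$$

In Stage 3, $E_a$ receives $(T_a-\tau_a)^+-d_a$ samples, where $d_a\ge0$ counts the requests cut off by the horizon. Since $\sum_aT_a=n$,

$$\sum_ad_a=\sum_a(T_a-\tau_a)^+-\Big(n-\sum_a\tau_a\Big)=\sum_b(\tau_b-T_b)^+.$$

If $d_a>0$, then $T_a>\tau_a$, and the term $b=a$ vanishes. All the $\tau_b$ are less than $n$ on $B^*$, so $d_a\le\sum_{b\ne a}\tau_b=S_a$ there. By independence and (3.6),

$$\mathbf E[d_a\xi_a;B^*]\le\mathbf ES_a\cdot\mathbf E[\xi_a^+;\tau_a<n]\le \mathbf ES_a\cdot R_a(x)/n.$$

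Hence

$$X_3\ge\sum_a\mathbf E[(T_a-\tau_a)^+\xi_a;B^*]-\frac1n\sum_{a\ne b}R_a(x)s_b(x).\tag{3.10}$$

Adding (3.8)–(3.10) and subtracting $M(\pi)-nx=\sum_a\mathbf E[T_a\xi_a]$, we obtain

$$M(\tilde\pi)-M(\pi)\ge-\sum_a\mathbf E[(T_a-\tau_a)^+\xi_a;(B^*)^c]-\frac2n\sum_{a\ne b}R_a(x)s_b(x).\tag{3.11}$$

The event $B^*$ is determined by $Y'$, and hence by the early outcomes and the variables $Z_b$. After conditioning on the experiments other than $E_a$, it belongs to $\mathcal F_{a,\tau_a}$. By (3.4), every expectation in the first sum of (3.11) is nonpositive.

For $a=i$, we have $\tau_i=0$ and $T_i\ge1$, and $B^*$ does not depend on $E_i$ at all. That expectation is therefore at most $F_i(n,x)\mathbf P((B^*)^c)$. Finally, $(B^*)^c\supset\{\sum_a\tau_a\ge n\}$ and $M(\tilde\pi)\le V(n)$. Taking the supremum over $\pi$ proves (3.7). ■

## 4. THE INDEX THEOREM FOR ARBITRARY PRIORS

We now impose Assumptions 1–3. In this section, $C$ denotes absolute constants that may change from line to line. The error term in (3.7) can be large when a prior has much mass near $x$, so the price must be chosen to avoid such concentrations. The required bound on $R_a(x)$ is Lemma A.1 of the Appendix.

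**Theorem 4.1:** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1$ and $A=C_0(K/\delta)^7$. If*

$$p:=\max_a\mathbf P(\mu_a>\lambda_i(n)+\delta)\ \ge\ \frac An,$$

*then $V(n)-V_i(n)\ge\delta p/4$. In particular, $E_i$ is not optimal.*

PROOF: Let $u=\lambda_i(n)$ and $Q(v)=\max_a\mathbf P(\mu_a>v)$.

*Step 1: an interval on which $Q$ is nearly constant.* Put $w_r=\delta/(4r^2)$, $z_1=u+\delta$, and $z_{r+1}=z_r-w_r$. All the $z_r$ exceed $u+\delta/2$. Since $Q(z_1)>0$ and $Q\le1$, there is a first $r$ with $Q(z_{r+1})\le2Q(z_r)$. For this $r$, write

$$z=z_r,\qquad w=w_r,\qquad \varphi=nQ(z),\qquad \ell=\log\varphi.$$

Then $A\le np\le\varphi\le n$ and $\varphi\ge2^{r-1}A$. Taking $C_0\ge e^2$, we get $r\le\log_2\varphi$ and $1/\delta\le\varphi$. Therefore

$$\frac1w\le\frac{C\ell^2}{\delta},\qquad\log\frac1w\le C\ell,\qquad \mathbf P(\mu_a>z-w)\le\frac{2\varphi}n\quad\text{for all }a.\tag{4.1}$$

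*Step 2: choice of the price.* Let $J=[z-w/2,\ z-w/4]$. For $x\in J$, apply (A.3) with $\alpha=1/\varphi$. Since $\mathbf E(x-\mu_a)^+\le\mathbf E(u-\mu_a)^++\delta\le2$,

$$R_a(x)\le C\ell+C\,\mathbf E\chi(x-\mu_a),$$

where $\chi(\Delta)=\min\{n\Delta,\ \Delta^{-1}\log(\varphi/\Delta)\}$ on $(0,1]$, and $\chi=0$ elsewhere.

If $\mu_a\le z-w$, then $x-\mu_a\ge w/2$, so $\chi(x-\mu_a)\le C\ell/w$. For any value of $\mu_a$, the average of $\chi(x-\mu_a)$ over $x\in J$ is at most

$$\frac4w\int_0^1\chi(\Delta)\,d\Delta\le\frac{C\log^2n}{w},$$

as one sees by splitting the integral at $n^{-1/2}$. We use this second bound on $\{\mu_a>z-w\}$, which has probability at most $2\varphi/n$. The function $t^{-1}\log^2t$ decreases for $t\ge e^2$, so $(\varphi/n)\log^2n\le\ell^2$. It follows that the average of $\sum_aR_a(x)$ over $J$ is at most $\bar R/3$, where

$$\bar R=C_1K\ell^2/w\tag{4.2}$$

and $C_1\ge1$ is absolute.

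Let $\varepsilon=\delta w/(768K\bar R)$, so that $\varepsilon\le w/4$. For $x\in J$, the inequality $|\mu_a-x|\le\varepsilon$ implies $\mu_a>z-w$. By (4.1), the average of $\sum_a\mathbf P(|\mu_a-x|\le\varepsilon)$ over $J$ is at most $16K\varphi\varepsilon/(nw)$. Markov's inequality now gives an $x\in J$ for which both

$$\sum_aR_a(x)\le\bar R\qquad\text{and}\qquad\sum_a\mathbf P(|\mu_a-x|\le\varepsilon)\le\frac{48K\varphi\varepsilon}{nw}.\tag{4.3}$$

*Step 3: the interchange.* Fix this $x$. Since $\sigma_a\le\sigma_a|\xi_a|/\varepsilon+n\mathbf 1_{\{|\xi_a|\le\varepsilon\}}$, (3.6) and (4.3) give

$$\sum_as_a(x)\le\frac{2\bar R}{\varepsilon}+\frac{48K\varphi\varepsilon}{w}.$$

Choose $j$ with $\mathbf P(\mu_j>z)=\varphi/n$. On $\{\mu_j>z\}$ we have $\xi_j\ge w/4$, so (3.6) also gives

$$n\mathbf P(\tau_j=n)\ge\varphi-n\mathbf P(\mu_j>z,\ \tau_j<n)\ge\varphi-4\bar R/w.$$

By (2.4), $|F_i(n,x)|\ge\delta/2$. Theorem 3.1, (4.1), and (4.2) yield

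$$\begin{aligned}
n\,(V(n)-V_i(n))&\ge\frac\delta2\Big(\varphi-\frac{4\bar R}w\Big)-2\bar R\Big(\frac{2\bar R}\varepsilon+\frac{48K\varphi\varepsilon}w\Big)\\
&=\frac{3\delta\varphi}8-\frac{2\delta\bar R}{w}-\frac{3072K\bar R^3}{\delta w}\\
&\ge\delta\Big(\frac{3\varphi}8-\frac{CK^4\ell^{14}}{\delta^6}\Big).
\end{aligned}$$

Now $K^4\delta^{-6}\le(\varphi/C_0)^{6/7}$ and $\ell^{14}\le C\varphi^{1/7}$. If $C_0$ is large enough, the last expression is at least $\delta\varphi/4\ge\delta np/4$. ■

Let $Q_a^{-1}(\alpha)=\min\{v\ge0:\mathbf P(\mu_a>v)\le\alpha\}$ denote the upper $\alpha$-quantile of $\mu_a$.

**Theorem 4.2:** *Let $0<\delta\le1$, $A=C_0(K/\delta)^7$, and $c=\delta/A$. Every optimal experiment $E_i$ has the following properties.*

(a) *Its index is an upper credible bound for the best mean:*
$$\mathbf P\Big(\max_a\mu_a>\lambda_i(n)+\delta\Big)<\frac{KA}n.$$

(b) *If $n\ge1/c$, then*
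$$\lambda_i(n)\ge\max_a\lambda_a(\lfloor cn\rfloor)-2\delta.$$

(c) *Its upper quantile is nearly the largest:*
$$Q_i^{-1}(\delta/n)\ge\max_aQ_a^{-1}(A/n)-2\delta.$$

*In particular, if $n\ge1/c$ and $\lambda_j(\lfloor cn\rfloor)>\max_{a\ne j}\lambda_a(n)+2\delta$, then $E_j$ is the unique optimal experiment.*

PROOF: Let $v=\lambda_i(n)+\delta$. Theorem 4.1 gives $\mathbf P(\mu_a>v)<A/n$ for every $a$, which implies (a). By (2.5) and Assumption 3,

$$\lambda_a(\lfloor cn\rfloor)\le v+cn\,\mathbf P(\mu_a>v)\le v+\delta.$$

This is (b). For (c), note that $Q_a^{-1}(A/n)\le v$, while (2.5) gives $\lambda_i(n)\le Q_i^{-1}(\delta/n)+\delta$. ■

Part (c) says that the Bayes policy obeys the Bayes-UCB rule of Kaufmann, Cappé, and Garivier [13], up to the tolerance and a constant factor in the quantile level. The level is set by the remaining horizon.

We next show that both corrections in (b) are needed, even for two experiments and arbitrarily long horizons.

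**Proposition 4.1:** *There are two-armed problems with outcomes in $[0,1]$, one for each large $n$, in which $E_1$ is the unique optimal experiment and*

(a) *$\lambda_2(n)-\lambda_1(n)\to1/28$.*

*There are also such problems, one for each $n\ge3$, in which $E_1$ is the unique optimal experiment and*

(b) *$\lambda_1(n)<\lambda_2(1)$.*

PROOF: In both examples $Y_{at}=\mu_a$, so one sample reveals the mean.

(a) Let $\mu_1=1$ with probability $p_1=5/(2n)$, and $\mu_1=0$ otherwise. Let $\mu_2=1$ with probability $p_2=1/n$, and $\mu_2=1/2$ otherwise. Each index is attained by continuing exactly when the outcome is 1. Hence $\lambda_1(n)\to5/7$ and $\lambda_2(n)\to3/4$.

Both limits exceed $1/2$. For large $n$, therefore, a low first outcome is optimally followed by a trial of the other experiment. It follows that

$$n-V_1(n)=(1-p_1)\Big[1+(1-p_2)\frac{n-1}2\Big],\qquad n-V_2(n)=(1-p_2)\Big[\frac12+(1-p_1)\frac n2\Big].$$

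Thus $V_1(n)-V_2(n)=p_1/2-p_2+p_1p_2/2>0$.

(b) We use outcomes in $[-1,1]$, which can be mapped affinely to $[0,1]$. Put $p=1/(2n+2)$ and $\varepsilon=(n+1)^{-2}$. Let $\mu_1$ equal $1,0,-1$ with probabilities $p,\frac12,np$, so that $\lambda_1(n)=0$. Let $\mu_2$ equal $1$ with probability $\varepsilon$ and $-\varepsilon$ otherwise, so that $\lambda_2(1)=\varepsilon^2$. We have

$$F_1(n-1,-\varepsilon)=-p+\varepsilon\Big[\frac{n-1}2+(2n-1)p\Big]\le0.$$

A policy that starts with $E_2$ therefore gains nothing by leaving it, and $V_2(n)=n\varepsilon^2$.

Now start with $E_1$. Stay after outcome 1, and switch permanently after outcome $-1$. After outcome 0, try $E_2$ once and then keep the better experiment. This gives $V_1(n)\ge(n-2)\varepsilon/2>n\varepsilon^2$. ■

*Remark 4.1:*

(a) The first example also shows that the order $1/n$ in Theorem 4.2(a) cannot be improved.

(b) The proof of Theorem 4.1 uses Assumption 3 only through the bound $\mathbf E(\lambda_i(n)-\mu_a)^+\le1$. This can always be arranged by dividing the outcomes by $\gamma=\max\{1,\max_a\mathbf E(\lambda_i(n)-\mu_a)^+\}$. Under Assumptions 1 and 2 alone, an optimal $E_i$ therefore satisfies
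$$\mathbf P(\mu_a>\lambda_i(n)+\delta)<C_0(K\gamma/\delta)^7/n\qquad\text{for all }a.$$
This covers normal priors.

## 5. ASYMPTOTICS FOR LARGE $n$

We now fix a parametric model and let the data vary. We add the following condition to Assumptions 1–3.

**Assumption 4:** *Each $\Theta_a$ is a compact convex subset of $\mathbb R^d$ with nonempty interior, and $\mu_a(\cdot)$ is Lipschitz. The outcome density $f_a(y|\theta)$ is continuous and log-concave in $\theta$. The initial prior has a density bounded above and away from zero on $\Theta_a$.*

In this section, $\mathbf P$, $\mathbf E$, and $\lambda_a(n)$ refer to the current posteriors, and $L=\log n$. Constants may depend on $K$, the model, and the initial priors, but not on $n$ or the data.

Suppose that $k_a\ge0$ outcomes of $E_a$ have been observed, with a likelihood $\mathcal L_a(\theta)$ that is not identically zero. Define

$$G_a(\theta)=\log\frac{\max_{\Theta_a}\mathcal L_a}{\mathcal L_a(\theta)},\qquad U_a=\max\{\mu_a(\theta):\theta\in\Theta_a,\ G_a(\theta)\le\log n\}.\tag{5.1}$$

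For a one-parameter exponential family with sample mean $y_a=\mu(\hat\theta_a)$, $\hat\theta_a\in\Theta_a$, we have $G_a(\theta)=k_a\mathbf I(\hat\theta_a,\theta)$, where $\mathbf I$ is the Kullback–Leibler number. In this family, $U_a$ is the index proposed in [5, Eqs. (4.36), (4.37), and Sect. 6], expressed as a mean and capped at the upper end of the parameter set. Assumption 4 also covers Bernoulli and multinomial outcomes with uniform priors on the whole simplex. There, $U_a$ is the index of [4], with $n$ the remaining horizon.

**Theorem 5.1:** *Under Assumptions 1–4, there is a constant $C$ such that, for all $n\ge3$ and all data, every optimal experiment $E_i$ satisfies*

$$U_i\ge\max_aU_a-C\,\frac{\log\log n}{\log n}.\tag{5.2}$$

*Moreover, $|\lambda_a(n)-U_a|\le C\log\log n/\log n$ for every $a$.*

PROOF: All the indices lie in $[0,1]$, so it suffices to consider large $n$. Lemma A.2 provides a number $e_n=O(\log L/L)$ such that, for every $a$,

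$$\mathbf P(\mu_a\ge U_a-e_n)\ge\frac{L^8}{Cn},\qquad\mathbf P(\mu_a>U_a+e_n)\le\frac{C}{L^8n}.\tag{5.3}$$

The second inequality and (2.5) give

$$\lambda_a(n)\le U_a+e_n+CL^{-8}.\tag{5.4}$$

Apply Theorem 4.1 with $\delta=1/L$. Then $A=C_0K^7L^7$ is less than $L^8/C$ for large $n$. If $E_i$ is optimal, the first inequality in (5.3) therefore forces

$$U_a-e_n\le\lambda_i(n)+1/L\qquad\text{for all }a.\tag{5.5}$$

Together with (5.4) for $E_i$, this proves (5.2).

Finally, $E_a$ is optimal in the two-armed problem whose other experiment has the constant outcome $\lambda_a(n)$. The same argument, applied to that problem, gives $U_a-e_n\le\lambda_a(n)+1/L$. With (5.4), this proves the last assertion. ■

Thus an experiment whose index $U_a$ exceeds all the others by more than the error in (5.2) is the unique Bayes action. No relation between the sample sizes and $n$ is required.

The limiting regions of [5] lie at sample sizes of order $\log n$. On that scale, the exact index gives a much finer description. Consider a one-parameter exponential family $f(y|\theta)=e^{\theta y-\psi(\theta)}$, with respect to a nondegenerate measure. Let $\Theta=[\underline\theta,\bar\theta]$ lie in the interior of the natural parameter space, and scale the outcomes as in Remark 2.1(a). For $\eta>0$, call the data *$\eta$-regular* if

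$$\mu(\underline\theta)+\eta\le y_a\le U_a-\eta\quad\text{and}\quad U_a\le\mu(\bar\theta)-\eta\qquad\text{for all }a.\tag{5.6}$$

These conditions force each $k_a$ to be of order $\log n$.

**Theorem 5.2:** *In this family, with priors as in Assumption 4, for each $\eta>0$ there is a constant $C$ such that, for all $n\ge3$ and all $\eta$-regular data, every optimal experiment $E_i$ satisfies*

$$\lambda_i(n)\ge\max_a\lambda_a(n)-\frac{C}{\log^2n}.\tag{5.7}$$

PROOF: Again we may take $n$ large. Let $x=\lambda_j(n)$ be the largest index, and suppose that $x>\lambda_i(n)$. We estimate the terms of (3.7) by Lemma A.3.

Since $x\ge\lambda_a(n)$, we have $\mathbf E[\tau_a\xi_a]=0$ for all $a$. Part (a) of the lemma gives

$$R_a(x)=n\mathbf E(\mu_a-x)^+\le C.$$

If $\lambda_a(n)<x$, then $s_a(x)=0$. If $\lambda_a(n)=x$, then $s_a(x)\le C$ by part (b).

Next, $\tau_j\ge1$ and $\mathbf E[\tau_j\xi_j]=0$, so part (c) gives $\mathbf E\tau_j\ge L/C$. By Proposition 3.1(b), $\mathbf E\tau_j\le n\mathbf P(\tau_j=n)+s_j(x)$. Hence

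$$\mathbf P(\tau_j=n)\ge\frac{L}{Cn}.$$

Now let $1\le T\le n$ be a stopping time of $E_i$. By part (c), either $\mathbf E[T\xi_i]<-\eta/4$ or $\mathbf ET\ge L/C$. In the latter case,

$$\mathbf E[T\xi_i]\le(\lambda_i(n)-x)\mathbf ET\le-(x-\lambda_i(n))L/C.$$

This bounds $|F_i(n,x)|$ from below. Since $E_i$ is optimal, Theorem 3.1 gives

$$0\ge\min\Big\{\frac\eta4,\ \frac{(x-\lambda_i(n))L}{C}\Big\}\frac{L}{Cn}-\frac Cn.$$

For large $n$, this implies $x-\lambda_i(n)\le C/L^2$. ■

*Remark 5.1:* For regular data, one further outcome typically moves $U_a$ by an amount of order $1/\log n$. The margin in (5.7) is smaller than this by a factor of order $\log n$.

## 6. CONCLUSIONS AND FURTHER WORK

The finite-horizon problem has no exact index solution, but its optimal decisions are confined by one-armed calculations. For any independent priors, a Bayes action has nearly the largest index once the competing horizons are shortened by a constant factor. In the parametric models of Section 5, that factor is asymptotically immaterial, and the Kullback–Leibler rule is the limiting form of the dynamic programming solution over the entire state space.

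Three questions remain open. First, we have not optimized the power of $K/\delta$ in Theorem 4.1, and we do not know whether the dependence on $K$ is necessary. Second, our results do not separate experiments whose indices differ by order $n^{-1/2}$. Third, Theorem 3.1 relies on the reward being a sum of terms that each involve one experiment. The power losses and indifference regions of [5, Sect. 5] lose this form when several experiments are unknown, and they would require another argument.

### References

1. Berry, D.A. (1972). A Bernoulli two-armed bandit. *Annals of Mathematical Statistics* 43: 871–897.
2. Berry, D.A. & Fristedt, B. (1985). *Bandit problems: Sequential allocation of experiments*. London: Chapman & Hall.
3. Bradt, R.N., Johnson, S.M., & Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27: 1060–1074.
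4. Burnetas, A.N. & Katehakis, M.N. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17: 122–142.
5. Burnetas, A.N. & Katehakis, M.N. (2003). Asymptotic Bayes analysis for the finite-horizon one-armed-bandit problem. *Probability in the Engineering and Informational Sciences* 17: 53–82.
6. Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., & Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics* 41: 1516–1541.
7. Chang, F. & Lai, T.L. (1987). Optimal stopping and dynamic allocation. *Advances in Applied Probability* 19: 829–853.
8. Gittins, J.C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41: 148–164.
9. Gupta, A., Nagarajan, V., & Singla, S. (2017). Adaptivity gaps for stochastic probing: Submodular and XOS functions. *Proceedings of the 28th ACM–SIAM Symposium on Discrete Algorithms*.
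10. Hayman, W.K. (1964). *Meromorphic functions*. Oxford: Clarendon Press.
11. Jacko, P. (2019). The finite-horizon two-armed bandit problem with binary responses: A multidisciplinary survey of the history, state of the art, and myths. arXiv:1906.10173.
12. Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Annals of Statistics* 46: 842–865.
13. Kaufmann, E., Cappé, O., & Garivier, A. (2012). On Bayesian upper confidence bounds for bandit problems. *Proceedings of AISTATS*, pp. 592–600.
14. Kelly, F.P. (1981). Multi-armed bandits with discount factor near one: The Bernoulli case. *Annals of Statistics* 9: 987–1001.
15. Lai, T.L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15: 1091–1114.
16. Lai, T.L. & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6: 4–22.
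17. Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Proceedings of the 29th Conference on Learning Theory*. arXiv:1511.06014.
18. Niño-Mora, J. (2011). Computing a classic index for finite-horizon bandits. *INFORMS Journal on Computing* 23: 254–267.
19. Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41: 1397–1409.
20. Russo, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Operations Research* 69: 273–278.
21. Schwarz, G. (1962). Asymptotic shapes of Bayes sequential testing regions. *Annals of Mathematical Statistics* 33: 224–236.
22. Varaiya, P., Walrand, J., & Buyukkoc, C. (1985). Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control* 30: 426–439.
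23. Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2: 1024–1033.
24. Yu, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.

## APPENDIX

Each lemma concerns one experiment, whose subscript we omit. Assumption 2 and Chernoff's bound give, for $b>0$,

$$\mathbf P\Big(\pm\sum_{k=1}^t(Y_k-\mu)\ge b\ \Big|\ \theta\Big)\le\exp\Big(-\min\Big\{\frac{b^2}{2t},\frac b2\Big\}\Big).\tag{A.1}$$

The first lemma uses a test of power one, in the manner of Robbins [19].

**Lemma A.1:** *Let Assumptions 1 and 2 hold, and let $x\in\mathbb R$, $\xi=\mu-x$, and $0<\alpha\le1/4$. Put*

$$\chi(\Delta)=\min\Big\{n\Delta,\ \frac1\Delta\log\frac1{\alpha\Delta}\Big\}\quad\text{for }0<\Delta\le1,$$

*and $\chi=0$ elsewhere. There is a stopping time $1\le T\le n$ such that $\mathbf P(T<n\mid\theta)\le\alpha/\max\{1,\xi\}$ whenever $\xi\ge0$, and*

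$$\mathbf E[T\xi^-]\le C\,\mathbf E\chi(x-\mu)+C\log(1/\alpha)\,\mathbf E\xi^-,\tag{A.2}$$

*with $C$ absolute. Consequently,*

$$R(x)\le\alpha n\,\mathbf P(\mu>x)+C\,\mathbf E\chi(x-\mu)+C\log(1/\alpha)\,\mathbf E\xi^-.\tag{A.3}$$

PROOF: Let $l_t=\log(2t^2/\alpha)$ and $b_t=\max\{\sqrt{2tl_t},\,2l_t\}$. Let $T$ be the first $t\ge1$ with $\sum_{k\le t}(Y_k-x)\le-b_t$, truncated at $n$.

Suppose that $\xi\ge0$. By (A.1) with $b=b_t+t\xi$, the conditional probability of crossing at time $t$ is at most $e^{-l_t}$. If $\xi\ge1$, then $b\ge t$, and this probability is at most $e^{-l_t-\xi/2}\le e^{-l_t}/\xi$. Since $\sum_te^{-l_t}\le\alpha$, the first claim follows.

Suppose that $\xi<0$, and let $\Delta=\min\{-\xi,1\}$. For $t\ge C\Delta^{-2}\log(1/(\alpha\Delta))$, we have $l_t\le t\Delta^2/8$, and hence $b_t\le t\Delta/2$. For such $t$, (A.1) gives $\mathbf P(T>t\mid\theta)\le e^{-t\Delta^2/8}$. Therefore

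$$\mathbf E[T\mid\theta]\le\min\Big\{n,\ \frac C{\Delta^2}\log\frac1{\alpha\Delta}\Big\}.$$

Multiplying by $\xi^-$ and separating the cases $\xi^-\le1$ and $\xi^->1$ proves (A.2). Finally, $R(x)\le\mathbf E[T\xi^-]+n\mathbf E[\xi^+;T<n]$ by the optimality of $\tau$, which gives (A.3). ■

**Lemma A.2:** *Let Assumption 4 hold. Let $\rho$ be the ratio of the supremum to the infimum of the initial prior density, and let $\Lambda$ be the Lipschitz constant of $\mu$ times the diameter of $\Theta$. Put $\kappa=(d+8)\log L/L$, and suppose that $n$ is so large that $1/L\le\kappa<1$. Then, for all data,*

$$\mathbf P(\mu\ge U-\Lambda\kappa)\ge\frac{L^8}{\rho n},\qquad\mathbf P(\mu>U+\Lambda\kappa)\le\frac{2^de\rho}{L^8n}.\tag{A.4}$$

PROOF: The function $G$ is convex, takes values in $[0,\infty]$, and vanishes at some $\hat\theta$. The posterior probability of a set $D$ is within a factor $\rho$ of $\int_De^{-G}\big/\int_\Theta e^{-G}$.

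Let $\theta^\circ$ attain the maximum in (5.1). The map $\theta\mapsto(1-\kappa)\theta^\circ+\kappa\theta$ has Jacobian $\kappa^d$ and takes $\Theta$ into $\{\mu\ge U-\Lambda\kappa\}$. By convexity, the value of $G$ at the image of $\theta$ is at most $(1-\kappa)L+G(\theta)$. Hence

$$\int_{\{\mu\ge U-\Lambda\kappa\}}e^{-G}\ge\kappa^de^{-(1-\kappa)L}\int_\Theta e^{-G}\ge\frac{L^8}n\int_\Theta e^{-G}.$$

This proves the first inequality.

If $\mu(\theta)>U+\Lambda\kappa$, then the mean at $(1-\kappa)\theta+\kappa\hat\theta$ exceeds $U$, so $G$ exceeds $L$ at that point. By convexity, $G(\theta)\ge L/(1-\kappa)\ge b$, where $b=(1+\kappa)L$. On $\{G\ge b\}$, convexity also gives

$$G(\theta)\ge b-1+\frac{G(\theta)}b\ge b-1+G\Big(\hat\theta+\frac{\theta-\hat\theta}b\Big).$$

A change of variables now yields

$$\int_{\{G\ge b\}}e^{-G}\le e^{1-b}b^d\int_\Theta e^{-G}\le\frac{2^de}{L^8n}\int_\Theta e^{-G}.\qquad■$$

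**Lemma A.3:** *In the setting of Theorem 5.2, let $\lambda=\lambda(n)$. There is a constant $C$ such that the following hold for all large $n$ and all $\eta$-regular data.*

(a) *$n\mathbf E(\mu-\lambda)^+\le C$.*

(b) *$s(\lambda)\le C$.*

(c) *If $x\ge\lambda$ and a stopping time $1\le T\le n$ satisfies $\mathbf E[T(\mu-x)]\ge-\eta/4$, then $\mathbf ET\ge L/C$.*

PROOF: Regard $G$ as a function of the mean $v$. Then $G(y)=0$ and $G'(v)=k(v-y)/\psi''(\mu^{-1}(v))$, where $\psi''$ is bounded above and away from zero on $\Theta$. By (5.6), $G(U)=L$, and so $L/C\le k\le CL$.

The posterior density $h$ of $\mu$ is within constant factors of $\sqrt k\,e^{-G}$ on $\mu(\Theta)$, and it is zero elsewhere. In particular, $\mathbf E\mu-y\to0$ uniformly. By Theorem 5.1, $\lambda-U\to0$ uniformly. Since $|G'|\le CL$, there is a constant $\beta>0$ such that $G(v)\ge0.95L$ for $v\ge\lambda-\beta$ and large $n$. Also, $G'(v)\ge L/C$ for $v\ge\lambda$. It follows that

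$$\mathbf E\mu\le\lambda-\eta/2,\qquad h(v)\le n^{-0.9}\quad(v\ge\lambda-\beta),\tag{A.5}$$

$$h(v+r)\le Ce^{-Lr/C}h(v)\quad(v\ge\lambda,\ r\ge0).\tag{A.6}$$

(a) Use the stopping time of Lemma A.1 with $x=\lambda$ and $\alpha=1/4$. Then

$$0=F(n,\lambda)\ge\tfrac34\,n\mathbf E(\mu-\lambda)^+-C\,\mathbf E\chi(\lambda-\mu)-C.$$

We have $\chi\le C$ on $[\beta,1]$ and $\chi\le CL\sqrt n$ everywhere. By (A.5), $\mathbf P(\mu>\lambda-\beta)\le n^{-0.9}$. Hence $\mathbf E\chi(\lambda-\mu)\le C$, which proves (a). In particular, $R(\lambda)\le C$.

(b) Work at the price $\lambda$, and put $r=\lceil n^{0.8}\rceil$ and $\varepsilon=n^{-1/3}$. Let $\bar Y$ be the average of the next $r$ outcomes. Define $\tau^*=\tau$ on $\{\tau\le r\}$. On $\{\tau>r\}$, let $\tau^*=r$ if $\bar Y<\lambda-\varepsilon$, and $\tau^*=n$ otherwise.

The optimality of $\tau$ gives $\mathbf E[(\tau-r)^+\xi]\ge\mathbf E[(\tau^*-r)^+\xi]$. Rearranging, and then using (A.1) and (A.5), we get

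$$\begin{aligned}
\mathbf E[(\tau-r)^+\xi^-]&\le n\mathbf E[\xi^+;\bar Y<\lambda-\varepsilon]+n\mathbf E[\xi^-;\bar Y\ge\lambda-\varepsilon]\\
&\le2ne^{-r\varepsilon^2/2}+4\varepsilon^2n^{0.1}.
\end{aligned}\tag{A.7}$$

Pointwise,

$$\sigma\le\frac{\sigma|\xi|}\beta+r\mathbf 1_{\{|\xi|\le\beta\}}+n\mathbf 1_{\{|\xi|\le\varepsilon\}}+\frac{(\sigma-r)^+|\xi|}\varepsilon.$$

The first term has bounded expectation by (3.6) and part (a). The expectations of the second and third tend to zero by (A.5). That of the fourth tends to zero by (3.5) and (A.7).

(c) Since $T\ge1$, (A.5) gives $\mathbf E[T(x-\mu)^+]\ge\eta/2$. Hence $\mathbf E[T(\mu-x)^+]\ge\eta/4$. For any $r>0$, (A.6) and part (a) then give

$$\frac\eta4\le r\,\mathbf ET+n\mathbf E(\mu-\lambda-r)^+\le r\,\mathbf ET+Ce^{-Lr/C}.$$

Take $r=C'/L$, with $C'$ so large that the last term is at most $\eta/8$. Then $\mathbf ET\ge\eta L/(8C')$. ■
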